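# Choosing the smoothing parameter for noisy scattered data on the sphere: a sharp $L_2$ oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Noisy values of a function $f\in H^\tau(\mathbb S^d)$, $\tau>d/2$, at $N$ scattered points are fitted by penalized least squares, using a radial basis function with native space $H^s$. We give a rule for the smoothing parameter that needs no information about $f$ or the noise. Its $L_2$ error is compared with the smallest $L_2$ error obtainable from the same data with any parameter above a fixed multiple of $h^{2s-d}$, where $h$ is the mesh norm. The only condition on the points is that $h$ be small. For data errors of arbitrary magnitudes, for $\log\log N\le k\le N$, and for all but a fraction $e^{-k}$ of their sign patterns, the two errors differ by at most a constant times $h^\tau\|f\|_{H^\tau}+h^{d/2}\|\boldsymbol\varepsilon\|_{2,k}$. Here $\|\boldsymbol\varepsilon\|_{2,k}$ is the Euclidean norm of only the $k$ largest data errors. For independent Gaussian errors with unknown standard deviations at most $\sigma$, the noise term is $\sigma h^{d/2}\sqrt{\log\log N}$, and we construct point sets on which no method can improve its order. We also give an example in which the rule is asymptotically as accurate as the best parameter, while Morozov's discrepancy principle fails to converge to $f$.

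## 1 Introduction

Measurements on the unit sphere $\mathbb S^d$ are often unevenly distributed and of uneven, unknown quality. Given values $F_i=f(\mathbf x_i)+\varepsilon_i$ on a set $X=\{\mathbf x_1,\dots,\mathbf x_N\}$ with mesh norm $h$, a standard approximation to $f$ is the minimizer $f_\lambda$ of

$$\sum_{i=1}^N\big[g(\mathbf x_i)-F_i\big]^2+\lambda\|g\|_\phi^2 \tag{1.1}$$

over the native space of a kernel $\phi$. We assume that this space is the Sobolev space $H^s$ with $s>d/2$. The question is how to choose $\lambda$.

Hesse, Sloan and Womersley [5] analyzed four strategies, each of which requires $\|\boldsymbol\varepsilon\|_2$. For the best of them, Morozov's discrepancy principle, they proved

$$\|f_\lambda-f\|_{L_2}\le c\big(h^s\|f\|_\phi+h^{d/2}\|\boldsymbol\varepsilon\|_2\big). \tag{1.2}$$

This shows that the noise is not amplified. It cannot show that any noise is removed, since $h^{d/2}\sqrt N$ is bounded below. Indeed, (1.2) also holds for the choice $\lambda\asymp h^{2s-d}$ of Wendland and Rieger [19], which smooths very little. In the experiment of [5] the strategies are judged by a more demanding standard, namely the parameter that minimizes the true $L_2$ error for the data at hand. That parameter gives the error $0.070$, against $0.093$ for the discrepancy principle and $0.31$ for interpolation.

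Our main result (Theorem 4.1) is that this standard can be met, up to an additive remainder, without knowing the noise. We construct $\hat\lambda$ from the points and the data such that, whenever $h$ is small and $f\in H^\tau$ with $\tau>d/2$,

$$\|f_{\hat\lambda}-f\|_{L_2}\le\min_{\lambda\in\Lambda}\|f_\lambda-f\|_{L_2}+c\big(h^\tau\|f\|_{H^\tau}+h^{d/2}\|\boldsymbol\varepsilon\|_{2,k}\big). \tag{1.3}$$

Here $\|\boldsymbol\varepsilon\|_{2,k}$ is the Euclidean norm of the $k$ entries of largest modulus, and $\log\log N\le k\le N$. The magnitudes $|\varepsilon_i|$ are arbitrary, and (1.3) holds for all but a fraction $e^{-k}$ of the choices of signs. The range $\Lambda$ contains all $\lambda\ge\beta h^{2s-d}$, for a freely chosen constant $\beta\in(0,1]$. For quasi-uniform points and small $\beta$ it is all of $[0,\infty]$.

For $k=N$ there are no exceptions, and we recover (1.2). For $k\approx\log\log N$, the price of not knowing the best parameter is what (1.2) charges for a handful of data errors. The iterated logarithm cannot be removed (Theorem 4.3).

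Comparisons with the best parameter, called oracle inequalities, are classical for the error *at the data sites*. Li [8] proved the asymptotic optimality of generalized cross-validation [4] under an eigenvalue condition. Kneip [7] and Bellec and Yang [3] obtained finite-sample bounds with leading constant one for Gaussian noise of known variance. Unknown and unequal variances are treated in [2] and [1], respectively. For random sites there are related results in the norm of the sampling distribution [20]. On uneven point sets, however, the error at the sites can be the wrong target: in Theorem 4.4 even its exact minimizer fails to converge to $f$ in $L_2$.

On the sphere, a posteriori rules have been analyzed for schemes with quadrature weights. These include the balancing principle [13], weighted cross-validation [10] and a Lepskii-type principle [9]. The last two give optimal rates over smoothness classes. Closest in aim to our work is that of Wang [18], who tunes kernel ridge regression for a target distribution different from the sampling distribution. He assumes random sites and $f$ in the native space, splits the sample, and obtains minimax rates up to logarithmic factors. We know of no earlier rule that competes, with leading constant one, with the smallest realized $L_2$ error on arbitrary deterministic point sets.

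Two known ideas enter the construction. One is to compare $f_\lambda$ with a nearly unbiased pilot approximation, as in Sugiyama and Ogawa [16] and in [18]. The other is to eliminate unknown variances by making the diagonal of a quadratic form vanish, as in the estimation of variance components [6, 14]. We combine them so that the fluctuation of the criterion is controlled by the $L_2$ error itself, however the points cluster and however unequal the errors are.

Section 2 collects the background, and Sect. 3 defines the rule. The results are stated in Sect. 4. Section 5 supplies a discretization inequality, which is used in Sect. 6 to prove the upper bounds. Section 7 contains the two constructions for the negative results.

## 2 Notation and background

Throughout, $d\ge2$. Unless stated otherwise, the positive constants $c,c_1,\dots$ depend only on $d$, the kernel, the smoothness index $\tau$, and the constants $\beta,\theta$ of Sect. 3. For a linear map between Hilbert spaces, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. The unit vectors of $\mathbb R^N$ are $\mathbf e_j$.

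### 2.1 Point sets and function spaces

A finite set $X\subset\mathbb S^d$ has mesh norm $h_X=\sup_{\mathbf y}\min_{\mathbf x\in X}\operatorname{dist}(\mathbf y,\mathbf x)$, where dist is the geodesic distance. Comparing areas gives $h_X\ge c|X|^{-1/d}$. The set is *$q$-separated* if its points have mutual distances at least $q$. We write $g|_X$ for the vector of values of $g$, and $\|g\|_X=\|g|_X\|_2$.

Let $\pi_\ell$ be the orthogonal projection of $L_2=L_2(\mathbb S^d)$ onto the spherical harmonics of degree $\ell$. Its rank is $\asymp(\ell+1)^{d-1}$. Then $\Pi_m=\sum_{\ell\le m}\pi_\ell$ projects onto the space $\mathbb P_m$ of polynomials of degree at most $m$, and

$$\|g\|_{H^\tau}^2=\sum_{\ell\ge0}(\ell+1)^{2\tau}\|\pi_\ell g\|_{L_2}^2 .$$

The addition theorem and the Cauchy–Schwarz inequality give, for $p\in\mathbb P_m$ and for $g\in H^s$ with $s>d/2$,

$$\|p\|_\infty\le c(m+1)^{d/2}\|p\|_{L_2},\qquad \|g\|_\infty\le c\|g\|_{L_2}^{1-d/(2s)}\|g\|_{H^s}^{d/(2s)}. \tag{2.1}$$

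For the second bound, split $g$ at degree $m$ and optimize over $m$.

If $Y$ is $q$-separated with $q\le1$, we have the Marcinkiewicz–Zygmund type bound (compare [11])

$$\|p\|_Y\le c(m+1/q)^{d/2}\|p\|_{L_2},\qquad p\in\mathbb P_m. \tag{2.2}$$

Indeed, the open caps $C_{\mathbf y}$ of radius $r=\frac12(m+1/q)^{-1}$ about the points of $Y$ are disjoint. The scaled Sobolev inequality gives $r^dp(\mathbf y)^2\le c\sum_{k\le d}r^{2k}\|\nabla^kp\|_{L_2(C_{\mathbf y})}^2$. Now sum over $\mathbf y$ and use $\|\nabla^kp\|_{L_2}\le c(m+1)^k\|p\|_{L_2}$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. A *bump* of radius $r\le1$ is a function $\psi_{\mathbf z,r}=\psi(\operatorname{dist}(\cdot,\mathbf z)/r)$. Its derivatives of order $k$ are $O(r^{-k})$. Any linear combination $g$ of bumps of radius $r$ with $2r$-separated centers satisfies

$$\|g\|_{H^\tau}\le cr^{-\tau}\|g\|_{L_2}. \tag{2.3}$$

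For integer $\tau$ this holds because the bumps do not overlap. The general case follows from Hölder's inequality in the series defining the norm.

### 2.2 The kernel and the sampling inequality

Let $\pi_\ell(\mathbf x,\mathbf y)$ be the integral kernel of $\pi_\ell$. We fix

$$\phi(\mathbf x,\mathbf y)=\sum_{\ell\ge0}a_\ell\,\pi_\ell(\mathbf x,\mathbf y),\qquad a_\ell\asymp(\ell+1)^{-2s},\quad s>d/2 .$$

The native space $\mathcal N_\phi$ has the norm $\|g\|_\phi^2=\sum_\ell a_\ell^{-1}\|\pi_\ell g\|_{L_2}^2$ and the reproducing kernel $\phi$. It equals $H^s$, with an equivalent norm. Wendland's functions are examples of such kernels.

By the sampling inequality [5, Theorem 5.1], there is an $h_0\in(0,1]$ such that every finite $X$ with $h_X\le h_0$ satisfies

$$\|g\|_{L_2}\le c\big(h_X^s\|g\|_\phi+h_X^{d/2}\|g\|_X\big),\qquad g\in\mathcal N_\phi. \tag{2.4}$$

### 2.3 The noise

To treat deterministic and random errors together, we write

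$$\varepsilon_i=\eta_i+\sigma_i\omega_i,\qquad 0\le\sigma_i\le\sigma. \tag{2.5}$$

The numbers $\eta_i$ and $\sigma_i$ are deterministic and unknown. The $\omega_i$ are independent, with $\mathbb E\omega_i=0$, $\mathbb E\omega_i^2=1$ and $\mathbb E\exp(\omega_i^2/4)\le2$. Random signs and standard normal variables both qualify. The case $\sigma=0$ is the setting of [5].

We use Hoeffding's inequality [17, Theorem 2.6.3] and the Hanson–Wright inequality [15, Theorem 1.1] in the following combined form. For $\mathbf a\in\mathbb R^N$, $H\in\mathbb R^{N\times N}$ and $y\ge1$, with probability at least $1-4e^{-y}$,

$$\big|\mathbf a^T\boldsymbol\omega+\boldsymbol\omega^TH\boldsymbol\omega-\operatorname{tr}H\big|\le c\sqrt y\,\big(\|\mathbf a\|_2+\|H\|_F\big)+cy\|H\|. \tag{2.6}$$

## 3 Smoothing approximation and the parameter choice rule

Let $X$ consist of $N$ distinct points with $h=h_X\le h_0$, and put $\kappa=h^{d/2}$. Note that $h\le1$ forces $N\ge3$.

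### 3.1 The smoothing operator

Let $A=[\phi(\mathbf x_i,\mathbf x_j)]$, with smallest eigenvalue $\mu_{\min}>0$. By [5, Theorem 3.1], the minimizer of (1.1) is $f_\lambda=T_\lambda\mathbf F$, where $T_\lambda:\mathbb R^N\to L_2$ is given by

$$T_\lambda\mathbf v=\sum_{j=1}^N\big((A+\lambda I)^{-1}\mathbf v\big)_j\,\phi(\cdot,\mathbf x_j).$$

The operator $T_0$ is minimal norm interpolation, and we set $T_\infty=0$. Fix $\beta\in(0,1]$ and define

$$\lambda_*=\beta h^{2s-d},\qquad \Lambda=\{\lambda\in[0,\infty]:\lambda+\mu_{\min}\ge\lambda_*\}. \tag{3.1}$$

**Remark 3.1** Always $[\lambda_*,\infty]\subset\Lambda$. If $X$ is $q$-separated with $q\le1$, then interpolation by bumps of radius $q/2$ and (2.3) give $\mathbf v^TA^{-1}\mathbf v=\|T_0\mathbf v\|_\phi^2\le cq^{d-2s}\|\mathbf v\|_2^2$. Hence $\Lambda=[0,\infty]$ as soon as $\beta\le c(q/h)^{2s-d}$.

We also need complex parameters. Let $\Omega$ be the open set of all $z\in\mathbb C\cup\{\infty\}$ such that $|\mu+z|>(\mu+\lambda_*)/5$ for every eigenvalue $\mu$ of $A$. With $\mu_0=\max\{\mu_{\min},\lambda_*\}$,

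$$z\in\Omega\quad\text{if}\quad\operatorname{Re}(z+\mu_{\min})\ge\mu_0/2\quad\text{or}\quad|z+\mu_{\min}|\ge2(\|A\|+\lambda_*). \tag{3.2}$$

In the first case $|\mu+z|\ge\mu-\mu_{\min}+\mu_0/2\ge(\mu+\lambda_*)/4$, and in the second $|\mu+z|\ge\|A\|+2\lambda_*$. In particular $\Lambda=[\mu_0-\mu_{\min},\infty]\subset\Omega$. For complex functions, inner products are extended bilinearly, while norms keep their usual meaning.

**Lemma 3.1**

(i) *For $z\in\Omega$ we have $\|T_z\|\le c\kappa$.*

(ii) *For $g\in\mathcal N_\phi$ and $0\le\lambda<\infty$,*
$$\|T_\lambda(g|_X)\|_\phi\le\|g\|_\phi,\qquad\|T_\lambda(g|_X)-g\|_{L_2}\le c\big(h^s+\kappa\sqrt\lambda\big)\|g\|_\phi .$$

(iii) *The norm $\|T_\lambda\|_F$ is nonincreasing in $\lambda\ge0$. For $\lambda>0$ we have $\|T_\lambda\|_F\le c\lambda^{-1/2}$ and $\|\frac{d}{d\lambda}T_\lambda\|_F\le c\lambda^{-3/2}$. For $\lambda\ge\lambda_*$ and integers $m\ge1$,*
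$$\|T_\lambda\|_F^2\le c\big(m^dh^d+m^{d-2s}/\lambda\big).$$

*Proof* Diagonalizing $A$ gives

$$\|T_z\mathbf v\|_X\le\max_\mu\frac{\mu}{|\mu+z|}\|\mathbf v\|_2,\qquad\|T_z\mathbf v\|_\phi\le\max_\mu\frac{\sqrt\mu}{|\mu+z|}\|\mathbf v\|_2 .$$

On $\Omega$ the maxima are at most $5$ and $5\lambda_*^{-1/2}$, so (2.4) gives (i).

For (ii), put $\tilde g=T_\lambda(g|_X)$. The minimizing property gives $\|\tilde g\|_\phi\le\|g\|_\phi$ and $\|\tilde g-g\|_X^2\le\lambda\|g\|_\phi^2$. Apply (2.4) to $\tilde g-g$.

The monotonicity in (iii) is seen by computing $\|T_\lambda\|_F$ in an eigenbasis of $A$. As maps into $\mathcal N_\phi$, the operator $T_\lambda$ and its derivative have norms at most $\lambda^{-1/2}$ and $\lambda^{-3/2}$. The embedding $\mathcal N_\phi\to L_2$ is Hilbert–Schmidt, which gives the next two bounds. Finally, $I-\Pi_m:\mathcal N_\phi\to L_2$ has squared Hilbert–Schmidt norm at most $cm^{d-2s}$, while $\Pi_mT_\lambda$ has rank at most $cm^d$ and norm at most $c\kappa$. ∎

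### 3.2 The rule

Fix a small constant $\theta>0$ and assume $h\le\theta$. Choose a maximal $h$-separated subset $Y$ of $X$, so that $h_Y\le2h$. Number the points so that $Y=\{\mathbf x_1,\dots,\mathbf x_n\}$. Put

$$L=\lfloor\theta/h\rfloor-1,\qquad\Pi=\Pi_L .$$

For $\mathbf v\in\mathbb R^N$, let $Q\mathbf v\in\mathbb P_L$ be the least squares fit to $v_1,\dots,v_n$ on $Y$. Define $E:\mathbb P_L\to\mathbb R^N$ by $(Ep)_i=p(\mathbf x_i)$ for $i\le n$ and $(Ep)_i=0$ for $i>n$. We use the $N\times N$ matrices

$$P=EQ,\qquad G_\lambda=E\Pi T_\lambda .$$

**Definition 3.1** Let the weights $w_1(\lambda),\dots,w_n(\lambda)$ solve

$$\sum_{i=1}^n(\delta_{ij}-P_{ij})\big(\delta_{ij}-(G_\lambda)_{ij}\big)\,w_i=(T_\lambda\mathbf e_j,Q\mathbf e_j)_{L_2},\qquad j=1,\dots,n. \tag{3.3}$$

The parameter $\hat\lambda$ is the smallest minimizer over $\Lambda$ of

$$U(\lambda)=\|f_\lambda-Q\mathbf F\|_{L_2}^2+2\sum_{i=1}^nw_i(\lambda)\big[F_i-(\Pi f_\lambda)(\mathbf x_i)\big]\big[F_i-(Q\mathbf F)(\mathbf x_i)\big]. \tag{3.4}$$

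The weights do not depend on the data, and $f_\lambda$ uses all $N$ data values. The $L_2$ inner products of the functions $\phi(\cdot,\mathbf x_j)$ are values of the zonal kernel with coefficients $a_\ell^2$.

To explain (3.3), let $I_Y$ be the coordinate projection onto the first $n$ entries. The matrix $P$ is the orthogonal projection onto $E\mathbb P_L$, so $D=I_Y-P$ is also an orthogonal projection. With $W_\lambda=\operatorname{diag}(w_1,\dots,w_n,0,\dots,0)$, put

$$B_\lambda=Q^*T_\lambda-DW_\lambda(I-G_\lambda). \tag{3.5}$$

Then $U(\lambda)=\|f_\lambda\|_{L_2}^2-2\mathbf F^TB_\lambda\mathbf F+\|Q\mathbf F\|_{L_2}^2$. Thus $\mathbf F^TB_\lambda\mathbf F$ stands in for the unknown $(f_\lambda,f)_{L_2}$, and it equals this quantity for exact data from $f\in\mathbb P_L$. The rows of $B_\lambda$ beyond the $n$th vanish, and (3.3) says precisely that *$B_\lambda$ has zero diagonal*. No square $\varepsilon_j^2$ therefore occurs in $\mathbf F^TB_\lambda\mathbf F$.

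The next lemma shows that the rule is well defined. Its last estimate, which bounds each column of $B_\lambda$ by the influence of the corresponding data value, is what allows errors of arbitrarily unequal size.

**Lemma 3.2** *There is a $\theta_0\in(0,h_0/2]$, depending only on $d$, $\phi$ and $\beta$, such that the following holds for $h\le\theta\le\theta_0$. The fit $Q$ is uniquely defined, and (3.3) has a unique solution for every $z\in\Omega$, which is holomorphic in $z$. Moreover,*

$$\|Q\|\le c\kappa,\qquad\|E\|\le c/\kappa,\qquad\|W_z\|+\|B_z\|\le c\kappa^2, \tag{3.6}$$

$$\|B_z\mathbf e_j\|_2\le c\kappa\|T_z\mathbf e_j\|_{L_2},\qquad j=1,\dots,N. \tag{3.7}$$

*Proof* In this proof the constants do not depend on $\theta$. For $p\in\mathbb P_L$, inequality (2.4) on $Y$ gives $\|p\|_{L_2}\le c\theta^s\|p\|_{L_2}+c\kappa\|p\|_Y$. For small $\theta$ it follows that $\|p\|_{L_2}\le c\kappa\|p\|_Y$. Hence $Q$ is well defined and $\|Q\|\le c\kappa$. From (2.2) and (2.1),

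$$\|E\|\le c/\kappa,\qquad|(Ep)_j|\le c\theta^{d/2}\kappa^{-1}\|p\|_{L_2}.$$

Since $\|P\mathbf e_j\|_2^2=P_{jj}=(EQP\mathbf e_j)_j\le c\theta^{d/2}\|P\mathbf e_j\|_2$, we obtain $\|P\mathbf e_j\|_2\le c\theta^{d/2}$.

Write $G=G_z$ and $\nu_j=\|T_z\mathbf e_j\|_{L_2}\le c\kappa$. Then $\|G\mathbf e_j\|_2\le c\nu_j/\kappa$, and the Cauchy–Schwarz inequality gives

$$|G_{jj}|+\sum_i|P_{ij}G_{ij}|\le c\theta^{d/2}\nu_j/\kappa. \tag{3.8}$$

The $j$th equation of (3.3) reads

$$(1-P_{jj})w_j-G_{jj}w_j+\sum_iP_{ij}G_{ij}w_i=(T_z\mathbf e_j,Q\mathbf e_j)_{L_2},$$

and its right-hand side has modulus at most $c\kappa\nu_j\le c\kappa^2$. Choose $\theta_0$ so small that both $P_{jj}$ and the right-hand side of (3.8) are at most $1/4$. The system matrix then differs from the identity by at most $1/2$ in the row sum norm. So the solution is unique and holomorphic, and $\max_i|w_i|\le c\kappa^2$.

Inserting this bound and (3.8) into the $j$th equation gives the sharper estimate $|w_j|\le c\kappa\nu_j$. Now (3.5) yields $\|B_z\|\le c\kappa^2$ and

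$$\|B_z\mathbf e_j\|_2\le\|Q\|\nu_j+\|W_z\mathbf e_j\|_2+\|W_z\|\,\|G\mathbf e_j\|_2\le c\kappa\nu_j .\qquad∎$$

In particular, $U$ is continuous on the compact set $\Lambda$, and $\hat\lambda$ exists.

## 4 Error of the approximation for the new strategy

In this section $\phi$ is as in Sect. 2.2, and $\beta\in(0,1]$ and $\theta\in(0,\theta_0]$ are fixed. The set $X$ is any set of $N$ distinct points with $h=h_X\le\theta$, the range $\Lambda$ is given by (3.1), and $\mathbf F=f|_X+\boldsymbol\varepsilon$.

**Theorem 4.1** *Let $\tau>d/2$ and $f\in H^\tau$, and let the noise be of the form (2.5). For every $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|f_{\hat\lambda}-f\|_{L_2}\le\min_{\lambda\in\Lambda}\|f_\lambda-f\|_{L_2}+c\Big[h^\tau\|f\|_{H^\tau}+h^{d/2}\Big(\|\boldsymbol\eta\|_2+\sigma\sqrt{t+\log\log N}\Big)\Big].$$

*The constant $c$ depends only on $d,\phi,\tau,\beta,\theta$.*

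The minimum is taken for the realized data. The rule does not depend on $\tau$, and $f$ need not belong to the native space. The first corollary restates the theorem without a probability model.

**Corollary 4.1** *Let $\tau>d/2$ and $f\in H^\tau$. Prescribe arbitrary magnitudes $|\varepsilon_1|,\dots,|\varepsilon_N|$, and let $k$ be an integer with $\log\log N\le k\le N$. Then (1.3) holds for all but at most $e^{-k}2^N$ of the $2^N$ choices of signs. Moreover, for every $f\in\mathcal N_\phi$ and every $\boldsymbol\varepsilon\in\mathbb R^N$, the bound (1.2) holds with $\lambda=\hat\lambda$.*

The second corollary shows that noise of fixed size is removed. It also shows that, for equal variances, little is lost in mean square by restricting $\lambda$ to $\Lambda$. Write $\mathcal R(g)=(\mathbb E\|g-f\|_{L_2}^2)^{1/2}$ for a random function $g$.

**Corollary 4.2** *Let $f\in\mathcal N_\phi$, and let the noise be of the form (2.5) with $\boldsymbol\eta=\mathbf 0$.*

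(i) *For every integer $m$ with $1\le m\le1/h$,*
$$\mathcal R(f_{\hat\lambda})\le c\Big[m^{-s}\|f\|_\phi+\sigma h^{d/2}\big(m^{d/2}+\sqrt{\log\log N}\big)\Big].$$

(ii) *If all $\sigma_i$ equal $\sigma$, then*
$$\mathcal R(f_{\hat\lambda})\le\inf_{0\le\lambda\le\infty}\mathcal R(f_\lambda)+c\Big[h^s\|f\|_\phi+\sigma h^{d/2}\sqrt{\log\log N}\Big].$$

For fixed $f$ and $\sigma$ and for $N\asymp h^{-d}$, part (i) gives the familiar rate $N^{-s/(2s+d)}$. The remainder in Theorem 4.1 is then only of order $N^{-1/2}\sqrt{\log\log N}$. The next theorem shows that the remainder is also negligible for an individual function, even when the points are far from quasi-uniform.

**Theorem 4.2** *Let $\mathcal O\subset\mathbb S^d$ be open, and let $f\in\mathcal N_\phi$ satisfy $(f,g_0)_\phi\ne0$ for some $g_0\in C^\infty$ supported in $\mathcal O$. Let $X$ run through a sequence of point sets with $h\to0$ and*

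$$|X\cap\mathcal O|\le h^{-d-o(1)},\qquad\log\log N\le h^{-o(1)}.$$

*Let the noise be of the form (2.5) with $\boldsymbol\eta=\mathbf 0$ and $\sigma_0\le\sigma_i\le\sigma$, where $\sigma_0>0$ and $\sigma$ are fixed. Then*

$$\frac{\|f_{\hat\lambda}-f\|_{L_2}}{\min_{\lambda\in\Lambda}\|f_\lambda-f\|_{L_2}}\to1\quad\text{in probability.}$$

For $\mathcal O=\mathbb S^d$ the condition on $f$ just says that $f\neq0$.

For the error at the data sites, the oracle inequalities of [3, 7] contain no iterated logarithm. For the $L_2$ error it is unavoidable, even if the noise level is known and arbitrary methods are allowed.

**Theorem 4.3** *Let $\tau>d/2$. There are a constant $c_0>0$ and a sequence of point sets with $h\to0$, each having the following property. Let the $\varepsilon_i$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$. Let $\mathbf F\mapsto\tilde f\in L_2$ be any measurable map, possibly depending on $X$ and $\sigma$. Then there is an $f\in C^\infty$ with $h^\tau\|f\|_{H^\tau}\le\sigma h^{d/2}$ such that, with probability at least $1/2$,*

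$$\|\tilde f-f\|_{L_2}\ge\min_{\lambda\in\Lambda}\|f_\lambda-f\|_{L_2}+c_0\,\sigma h^{d/2}\sqrt{\log\log N}.$$

Finally we compare with two established choices. Let $\lambda_{\rm M}$ be Morozov's parameter, defined by $\|f_\lambda|_X-\mathbf F\|_2=\|\boldsymbol\varepsilon\|_2$. It exists when $0<\|\boldsymbol\varepsilon\|_2<\|\mathbf F\|_2$ [5, Theorem 4.1]. Let $\lambda_X$ minimize $\|f_\lambda-f\|_X$ over $[0,\infty]$. This is the parameter that generalized cross-validation is designed to estimate.

**Theorem 4.4** *Let $f\ne0$ be smooth and supported in the open northern hemisphere $\mathcal O$, and let the $\varepsilon_i$ be independent standard normal variables. There is a sequence of point sets satisfying the hypotheses of Theorem 4.2, with $N$ bounded by a power of $1/h$, for which $\lambda_{\rm M}$ exists with probability tending to one and*

$$\|f_{\hat\lambda}-f\|_{L_2}\to0,\qquad\|f_{\lambda_{\rm M}}\|_{L_2}\to0,\qquad\|f_{\lambda_X}\|_{L_2}\to0\quad\text{in probability.}$$

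Thus both established choices smooth the signal away completely. This is compatible with (1.2), whose right-hand side is unbounded in the example.

## 5 A discretization inequality

We must control a random function of $\lambda$ on all of $\Lambda$, relative to an expected error that may vary by many orders of magnitude. The following lemma reduces this to a number of parameter values that is polynomial in $\log N$.

For $M\ge2$, let $\mathcal A_M$ be the set of functions that are holomorphic near the disc $|\zeta|\le2$, bounded by $M$ on this disc, and real on $[-1,1]$.

**Lemma 5.1** *Let $R\in\mathcal A_M$ with $R\ge1$ on $[-1,1]$. There is a set $\Gamma\subset[-1,1]$ of at most $c(\log M)^4$ points, depending only on $R$ and $M$, such that*

$$\max_{[-1,1]}\frac{|Z|}{\sqrt R}\le2+5\max_\Gamma\frac{|Z|}{\sqrt R}\qquad\text{for all }Z\in\mathcal A_M .$$

*Proof* Let $m=\lceil\log_2M\rceil+1$, and let $\tilde R,\tilde Z$ be the Taylor polynomials of degree $m$ at $0$. By Cauchy's estimates, they differ from $R,Z$ by at most $M2^{-m}\le1/2$ on $[-1,1]$. In particular $\frac12\le\frac12R\le\tilde R\le\frac32R\le2M$ there.

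If $\tilde R$ is not constant, cut $[-1,1]$ at the points where $\tilde R$ is an integer power of $2$. In either case we obtain $O(m^2)$ closed intervals $J$, on each of which $\max_JR\le6\min_JR$.

Let $\Gamma$ consist of $2m^2+1$ equally spaced points in each $J$, including the endpoints. Every point of $J$ is within $|J|/(4m^2)$ of one of these. Markov's inequality $\max_J|\tilde Z'|\le2m^2|J|^{-1}\max_J|\tilde Z|$ therefore gives $\max_J|\tilde Z|\le2\max_{\Gamma\cap J}|\tilde Z|$. Hence

$$\max_J|Z|\le\tfrac32+2\max_{\Gamma\cap J}|Z| .$$

Divide by $\min_J\sqrt R$ and use $2\sqrt6<5$. ∎

## 6 Proof of Theorem 4.1 and its consequences

*Proof of Theorem 4.1* Put

$$u=h^\tau\|f\|_{H^\tau}+\kappa\|\boldsymbol\eta\|_2+\kappa\sigma\sqrt{t+\log\log N}.$$

If $u=0$, then $f=0$ and $\mathbf F=\mathbf 0$, and there is nothing to prove. So assume $u>0$.

*Step 1: the criterion and the error.* Let $p=\Pi f$ and $\Sigma=\operatorname{diag}(\sigma_i)$, and write

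$$\mathbf F=p|_X+\mathbf v,\qquad\mathbf v=\mathbf r+\boldsymbol\xi,\qquad\mathbf r=(f-p)|_X+\boldsymbol\eta,\qquad\boldsymbol\xi=\Sigma\boldsymbol\omega .$$

Split $f-p$ into the blocks $p_k$, $k\ge1$, containing the degrees with $2^{k-1}(L+1)<\ell+1\le2^k(L+1)$. Since $L+1\asymp1/h$, we have $\|p_k\|_{L_2}\le c(2^{-k}h)^\tau\|f\|_{H^\tau}$. By (2.2), $\kappa\|p_k\|_Y\le c2^{kd/2}\|p_k\|_{L_2}$. Summing over $k$, which is possible because $\tau>d/2$, gives

$$\|f-p\|_{L_2}\le cu,\qquad\kappa\|\mathbf r_Y\|_2\le cu,\qquad\text{where }\mathbf r_Y=I_Y\mathbf r. \tag{6.1}$$

We may therefore work with

$$\Delta_\lambda=f_\lambda-p=b_\lambda+T_\lambda\boldsymbol\xi,\qquad b_\lambda=T_\lambda(f|_X+\boldsymbol\eta)-p .$$

We have $Q\mathbf F=p+Q\mathbf v$ and $\Pi f_\lambda=p+\Pi\Delta_\lambda$. Substituting these in (3.4) gives

$$U(\lambda)=\|\Delta_\lambda\|_{L_2}^2+\|Q\mathbf v\|_{L_2}^2-2Z_1(\lambda), \tag{6.2}$$

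where

$$Z_1(\lambda)=\mathbf v^T\big[Q^*\Delta_\lambda-DW_\lambda(\mathbf v-E\Pi\Delta_\lambda)\big]=\mathbf v^T(\mathbf a_\lambda+B_\lambda\boldsymbol\xi)$$

and $\mathbf a_\lambda=Q^*b_\lambda-DW_\lambda(\mathbf r_Y-E\Pi b_\lambda)$ is deterministic. Both $\mathbf a_\lambda$ and $B_\lambda\boldsymbol\xi$ vanish beyond the $n$th entry, so

$$Z_1(\lambda)=\mathbf r_Y^T\mathbf a_\lambda+(\mathbf a_\lambda+B_\lambda^T\mathbf r_Y)^T\Sigma\boldsymbol\omega+\boldsymbol\omega^T\Sigma B_\lambda\Sigma\boldsymbol\omega. \tag{6.3}$$

We also need $Z_2(\lambda)=\|\Delta_\lambda\|_{L_2}^2-\mathbb E\|\Delta_\lambda\|_{L_2}^2$. With $H_\lambda=\Sigma T_\lambda^*T_\lambda\Sigma$, it equals

$$Z_2(\lambda)=2(\Sigma T_\lambda^*b_\lambda)^T\boldsymbol\omega+\boldsymbol\omega^TH_\lambda\boldsymbol\omega-\operatorname{tr}H_\lambda. \tag{6.4}$$

Both will be compared with the deterministic quantity $\rho(\lambda)\ge u$ defined by

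$$\rho(\lambda)^2=u^2+\mathbb E\|\Delta_\lambda\|_{L_2}^2=u^2+\|b_\lambda\|_{L_2}^2+\sum_j\sigma_j^2\|T_\lambda\mathbf e_j\|_{L_2}^2 .$$

*Step 2: a fixed parameter.* By (3.6) and (6.1),

$$\|\mathbf a_\lambda\|_2\le c\kappa\big(\|b_\lambda\|_{L_2}+u\big),\qquad\|B_\lambda^T\mathbf r_Y\|_2\le c\kappa u. \tag{6.5}$$

Hence the constant term in (6.3) has modulus at most $cu\rho(\lambda)$. Using also Lemma 3.1(i), the coefficient vectors of the linear terms in (6.3) and (6.4) have norms at most $c\sigma\kappa\rho(\lambda)$.

The matrix $\Sigma B_\lambda\Sigma$ has zero diagonal, hence zero trace. By (3.7),

$$\|\Sigma B_\lambda\Sigma\|_F^2\le\sigma^2\sum_j\sigma_j^2\|B_\lambda\mathbf e_j\|_2^2\le c\sigma^2\kappa^2\rho(\lambda)^2 .$$

Likewise $\|H_\lambda\|_F\le c\sigma\kappa\|T_\lambda\Sigma\|_F\le c\sigma\kappa\rho(\lambda)$. Both matrices have operator norm at most $c\sigma^2\kappa^2$. So (2.6) shows that, for fixed $\lambda\in\Lambda$ and $y\ge1$, with probability at least $1-8e^{-y}$,

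$$|Z_1(\lambda)|+|Z_2(\lambda)|\le c\big(u+\sigma\kappa\sqrt y\big)\rho(\lambda)+c\sigma^2\kappa^2y. \tag{6.6}$$

*Step 3: all parameters simultaneously.* Writing the squared norms as bilinear inner products extends $\rho^2$, $Z_1$ and $Z_2$ holomorphically to $\Omega$. Since $h\ge cN^{-1/d}$, we have on $\Omega$

$$\|b_z\|_{L_2}\le c\kappa\big(\sqrt N\|f\|_\infty+\|\boldsymbol\eta\|_2\big)+\|f\|_{L_2}\le cN^{1/2+\tau/d}u,\qquad\|T_z\Sigma\|_F^2\le cNu^2 .$$

Because $\mathbb E\exp(\|\boldsymbol\omega\|_2^2/4)\le2^N$, the event $\mathcal E=\{\|\boldsymbol\omega\|_2^2\le4(N+t+1)\}$ fails with probability at most $e^{-t-1}$. On $\mathcal E$ we have $\kappa\|\boldsymbol\xi\|_2\le c\sqrt Nu$. The bounds (3.6) and (6.5) hold throughout $\Omega$. So there is a deterministic $M=cN^{1+2\tau/d}$ such that $|\rho^2|\le Mu^2$ on $\Omega$ and, on the event $\mathcal E$, also $|Z_1|,|Z_2|\le Mu^2$ on $\Omega$.

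Let $m$ be the least integer with $2^m\mu_0\ge3(\|A\|+\lambda_*)$. Since $\|A\|\le cN$ and $\mu_0\ge\beta h^{2s-d}$, we have $m\le c\log N$. The images of $[-1,1]$ under the maps

$$z_k(\zeta)=2^{k-1}\mu_0(3+\zeta)-\mu_{\min}\quad(0\le k<m),\qquad z_m(\zeta)=\frac{2^{m+1}\mu_0}{1+\zeta}-\mu_{\min}$$

have union $\Lambda$. By (3.2), each map sends the disc $|\zeta|\le2$ into $\Omega$.

Apply Lemma 5.1 to $R=u^{-2}\rho^2\circ z_k$ for each $k$. This gives a deterministic set $\Gamma\subset\Lambda$ of at most $c(\log N)^5$ points such that, on $\mathcal E$,

$$\max_\Lambda\frac{|Z_i|}{u\rho}\le2+5\max_\Gamma\frac{|Z_i|}{u\rho},\qquad i=1,2 .$$

Now use (6.6) at each point of $\Gamma$ with $y=t+\log(16|\Gamma|)\le c(t+\log\log N)$. Then $\sigma\kappa\sqrt y\le cu\le c\rho(\lambda)$. The total failure probability is at most $e^{-t}/2+e^{-t-1}\le e^{-t}$. Outside this exceptional event,

$$|Z_1(\lambda)|+|Z_2(\lambda)|\le cu\rho(\lambda)\qquad\text{for all }\lambda\in\Lambda. \tag{6.7}$$

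*Step 4: conclusion.* Assume (6.7). The bound for $Z_2$ gives $\rho^2\le u^2+\|\Delta_\lambda\|_{L_2}^2+cu\rho$, and hence

$$\rho(\lambda)\le c\big(\|\Delta_\lambda\|_{L_2}+u\big)\qquad\text{for all }\lambda\in\Lambda. \tag{6.8}$$

Thus $|Z_1(\lambda)|\le c_1u(\|\Delta_\lambda\|_{L_2}+u)$ on $\Lambda$. By (6.2), the inequality $U(\hat\lambda)\le U(\lambda)$ implies

$$\big(\|\Delta_{\hat\lambda}\|_{L_2}-c_1u\big)^2\le\big(\|\Delta_\lambda\|_{L_2}+c_1u\big)^2+4c_1u^2 .$$

So $\|\Delta_{\hat\lambda}\|_{L_2}\le\|\Delta_\lambda\|_{L_2}+cu$ for every $\lambda\in\Lambda$. The first bound in (6.1) completes the proof. ∎

*Proof of Corollary 4.1* We separate the large errors from the small ones, as is usual for sums with random signs [12]. Fix the signs of the $k$ largest errors, and let these errors form $\boldsymbol\eta$. Give the others independent random signs. They have modulus at most $\sigma=\|\boldsymbol\varepsilon\|_{2,k}/\sqrt k$. Theorem 4.1 with $t=k$ gives (1.3) with probability at least $1-e^{-k}$. Averaging over the fixed signs proves the first claim.

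For $k=N$ there is no exceptional pattern, since $e^{-N}2^N<1$. Take $\tau=s$ and bound the minimum by the value at $\lambda_*$. Parts (i) and (ii) of Lemma 3.1 then give (1.2). ∎

*Proof of Corollary 4.2* Integrate the tail bound of Theorem 4.1, with $\tau=s$, and use Minkowski's inequality. For every $\lambda\in\Lambda$ this gives

$$\mathcal R(f_{\hat\lambda})\le\mathcal R(f_\lambda)+c\big[h^s\|f\|_\phi+\sigma\kappa\sqrt{\log\log N}\big].$$

Also $\mathcal R(f_\lambda)^2=\|T_\lambda(f|_X)-f\|_{L_2}^2+\|T_\lambda\Sigma\|_F^2$. For (i), take $\lambda=h^{-d}m^{-2s}\ge\lambda_*$ and apply parts (ii) and (iii) of Lemma 3.1. For (ii), the same two parts give, for $0\le\lambda<\lambda_*$,

$$\mathcal R(f_{\lambda_*})\le ch^s\|f\|_\phi+\sigma\|T_{\lambda_*}\|_F\le ch^s\|f\|_\phi+\sigma\|T_\lambda\|_F\le ch^s\|f\|_\phi+\mathcal R(f_\lambda).\qquad∎$$

*Proof of Theorem 4.2* Here constants may also depend on $f$, $g_0$, $\mathcal O$, $\sigma_0$ and $\sigma$. Put $\gamma=d/(2s)$, $\delta=d(1-\gamma)/4$ and $N_{\mathcal O}=|X\cap\mathcal O|$. We claim that

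$$\inf_{0\le\lambda\le\infty}\mathcal R(f_\lambda)^2\ge h^{d-\gamma\delta+o(1)}. \tag{6.9}$$

First let $\lambda\le h^{\delta-d}$, and put $r=c_2h^{\delta/(2s)}$. Choose $m\asymp r^{-d}\asymp h^{-\gamma\delta}$ bumps $g_1,\dots,g_m$ of radius $r$ with disjoint supports in $\mathcal O$, and normalize them in $L_2$. If $c_2$ is large enough, Lemma 3.1(ii) and (2.3) give $\|T_\lambda(g_k|_X)-g_k\|_{L_2}\le\frac12$. Since $\sum_kg_k^2\le cm$ pointwise, the Cauchy–Schwarz and Bessel inequalities yield

$$\frac m2\le\sum_k\big(T_\lambda(g_k|_X),g_k\big)_{L_2}=\sum_{k,j}g_k(\mathbf x_j)\,(T_\lambda\mathbf e_j,g_k)_{L_2}\le c\sqrt{mN_{\mathcal O}}\,\|T_\lambda\|_F .$$

Hence $\mathcal R(f_\lambda)^2\ge\sigma_0^2\|T_\lambda\|_F^2\ge cm/N_{\mathcal O}\ge h^{d-\gamma\delta+o(1)}$.

Next let $h^{\delta-d}<\lambda<\infty$, and put $b=T_\lambda(f|_X)-f$. The first variation of (1.1) for exact data, in the direction $g_0$, gives

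$$\sum_jb(\mathbf x_j)g_0(\mathbf x_j)+\lambda(f+b,g_0)_\phi=0 .$$

Since $g_0$ is smooth, $|(b,g_0)_\phi|\le c\|b\|_{L_2}$. Using (2.1) and $\|b\|_\phi\le2\|f\|_\phi$, we obtain

$$0<|(f,g_0)_\phi|\le c(1+N_{\mathcal O}/\lambda)\|b\|_\infty\le h^{-\delta-o(1)}\|b\|_{L_2}^{1-\gamma}.$$

So $\mathcal R(f_\lambda)^2\ge\|b\|_{L_2}^2\ge h^{d/2+o(1)}$. Since $\gamma\delta<d/2$ and $\mathcal R(f_\infty)=\|f\|_{L_2}>0$, this proves (6.9).

Now take $\tau=s$ and $t=\log(1/h)$ in the proof of Theorem 4.1, so that $u^2\le h^{d-o(1)}$. The event (6.7) has probability at least $1-h$. On it, (6.8) and (6.1) give $\mathcal R(f_\lambda)\le c(\|f_\lambda-f\|_{L_2}+u)$ for all $\lambda\in\Lambda$. By (6.9), the ratio $u/\min_\Lambda\|f_\lambda-f\|_{L_2}$ therefore tends to zero uniformly on this event. The conclusion of Theorem 4.1 holds on the same event, and the result follows. ∎

## 7 Two examples

### 7.1 The iterated logarithm is necessary

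We use clusters of very different sizes to make $f_\lambda$ pass close to $K$ well separated functions as $\lambda$ varies. The data will not suffice to decide which of them is correct.

*Proof of Theorem 4.3* Let $K$ be a large integer. The constants below do not depend on $K$.

*The functions.* Let $\chi_j(\mathbf x)=\cos(2\pi jx^{(1)})$ for $1\le j\le K$, where $x^{(1)}$ is the first coordinate. These cosines are orthogonal on $[-\frac12,\frac12]$, where the distribution of $x^{(1)}$ under surface measure has density bounded below. Hence $\|\chi_j-\chi_k\|_{L_2}\ge c_3>0$ for $j\ne k$.

For $1\le i\le K+1$, put $q_i=K^{-2i}$ and $r_i=Kq_i$. Choose nested sets $\emptyset=X_0\subset X_1\subset\dots\subset X_{K+1}$, with $X_i$ a maximal $q_i$-separated subset of $\mathbb S^d$. Then $h_{X_i}\le q_i$ and $|X_i|\asymp q_i^{-d}$.

We define values $y(\mathbf z)\in[-1,1]$ on $X_K$ inductively. Given $y$ on $X_{i-1}$, set

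$$g_{i,j}=\chi_j+\sum_{\mathbf z\in X_{i-1}}\big(y(\mathbf z)-\chi_j\big)\psi_{\mathbf z,r_i},\qquad1\le j\le K .$$

The bumps have disjoint supports, so $|g_{i,j}|\le1$, and $g_{i,j}=y(\mathbf z)$ near each $\mathbf z\in X_{i-1}$. If $i\le K$, extend $y$ to $X_i$ by setting $y=g_{i,i}$ there.

The supports of the bumps have total area $O(K^{-d})$. The derivatives of $g_{i,j}$ of order $k$ are $O(r_i^{-k})$, since $r_i\le1/K$. Therefore, for each fixed $a\ge0$,

$$\|g_{i,j}-\chi_j\|_{L_2}\le cK^{-d/2},\qquad\|g_{i,j}\|_{H^a}\le c_ar_i^{-a}. \tag{7.1}$$

Put $g_j=g_{K+1,j}$. Then $g_j=g_{j,j}$ on $X_j$, and all the $g_j$ coincide near $X_K$.

*The points.* Let $q=q_{K+1}$, $n_0=|X_{K+1}|$ and $M=\lceil n_0q^{-2s}\rceil$. Form $X$ by replacing each $\mathbf z\in X_i\setminus X_{i-1}$, $1\le i\le K+1$, by a cluster of $M^{K+1-i}$ distinct points that contains $\mathbf z$ and lies within distance $q/4$ of it. By continuity, the clusters can be taken so tight that:

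- all the $g_j$ coincide on the clusters belonging to $X_K$;
- for each $j$, the sum of $(g_j-g_{j,j})^2$ over the clusters belonging to $X_j$ is at most $1$.

Then $q/4\le h\le q$, so $h^d\asymp1/n_0$. Also $N\le n_0M^K$, which gives $\log N\le cK^2\log K$ and $\log\log N\le c\log K$.

*Each $g_j$ has a good parameter.* Let $\lambda_j=n_0M^{K-j}\in\Lambda$ and $v_j=T_{\lambda_j}(g_j|_X)$. The clusters not belonging to $X_j$ contain at most $\lambda_j$ points in total. Hence $\|g_j-g_{j,j}\|_X^2\le5\lambda_j$. Comparing $v_j$ with $g_{j,j}$ in the functional (1.1), and using (7.1), gives

$$\|v_j-g_{j,j}\|_\phi\le cr_j^{-s},\qquad\|v_j-g_{j,j}\|_X^2\le c\lambda_jr_j^{-2s}.$$

From each cluster belonging to $X_j$, select a point at which $|v_j-g_{j,j}|$ is smallest. The selected set $S$ has mesh norm at most $2q_j$. Each of these clusters has at least $M^{K+1-j}$ points, so

$$\|v_j-g_{j,j}\|_S^2\le c(n_0/M)r_j^{-2s}\le cq^{2s}r_j^{-2s}.$$

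Now (2.4) on $S$ gives $\|v_j-g_{j,j}\|_{L_2}\le cK^{-s}$. By (7.1), $\|v_j-g_j\|_{L_2}\le cK^{-d/2}$.

*No method can identify $j$.* Put $\alpha=\sigma\sqrt{\log K/(8n_0)}$ and $f^{(j)}=\alpha g_j$. Then

$$\alpha\ge c\sigma h^{d/2}\sqrt{\log\log N}.$$

For large $K$, (7.1) gives $h^\tau\|f^{(j)}\|_{H^\tau}\le c\alpha K^{-\tau}\le\sigma h^{d/2}$, and $\|f^{(j)}-f^{(k)}\|_{L_2}\ge c_3\alpha/2$ for $j\neq k$.

The functions $g_j$ and $g_k$ differ at no more than $n_0$ points of $X$. The Kullback–Leibler divergence between the corresponding data distributions is therefore

$$\frac{\alpha^2\|g_j-g_k\|_X^2}{2\sigma^2}\le\frac14\log K .$$

Fano's inequality [21] states that any test between $K$ distributions with pairwise divergences at most $a$ errs, under one of them, with probability at least $1-(a+\log2)/\log K$. Apply it to the test that selects the $f^{(j)}$ nearest to $\tilde f$. For large $K$ we obtain an index $j$ such that, when $f=f^{(j)}$,

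$$\|\tilde f-f\|_{L_2}\ge c_3\alpha/4\qquad\text{with probability at least }2/3 .$$

For this $f$, Lemma 3.1(iii) and $\lambda_j\ge n_0$ give

$$\mathbb E\|f_{\lambda_j}-f\|_{L_2}^2\le c\alpha^2K^{-d}+c\sigma^2/n_0\le c\alpha^2/\log K .$$

So, for large $K$, $\|f_{\lambda_j}-f\|_{L_2}\le c_3\alpha/8$ with probability at least $5/6$. Both events occur with probability at least $1/2$, and then the two errors differ by at least $c_3\alpha/8$. ∎

### 7.2 Additional data can defeat the discrepancy principle

*Proof of Theorem 4.4* Here constants may depend on $f$. Let $q\to0$ and $q'=q^{3+4s/d}$. Let $X$ be the union of a maximal $q$-separated subset of $\mathbb S^d$ and a maximal $q'$-separated subset of the closed southern hemisphere. Then

$$h\asymp q,\qquad|X\cap\mathcal O|\asymp q^{-d},\qquad\|f\|_X^2\asymp q^{-d},\qquad N\asymp(q')^{-d}.$$

The hypotheses of Theorem 4.2 hold with $g_0=f$. Corollary 4.2(i) with $m\asymp h^{-1/2}$ gives $\|f_{\hat\lambda}-f\|_{L_2}\to0$ in probability.

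We have $\|\mathbf F\|_2^2-\|\boldsymbol\varepsilon\|_2^2=\|f\|_X^2+2\boldsymbol\varepsilon^Tf|_X$. With probability tending to one, this lies in $(0,4\|f\|_X^2]$, and then $\lambda_{\rm M}$ exists. The matrix $A(A+\lambda I)^{-1}$ has its eigenvalues in $[0,1]$, so $\|f_\lambda\|_X^2\le\|\mathbf F\|_2^2-\|f_\lambda|_X-\mathbf F\|_2^2$. Consequently

$$\|f_\lambda\|_X\le2\|f\|_X\le cq^{-d/2} \tag{7.2}$$

for $\lambda=\lambda_{\rm M}$. The same bound holds for $\lambda=\lambda_X$, by comparison with $\lambda=\infty$.

Take $m\asymp q^{-2d}$ bumps of radius $q^2$ with disjoint supports in the southern hemisphere. Each equals $1$ at $c(q^2/q')^d$ or more points of $X$. By (2.3), every $g$ in their span satisfies

$$\|g\|_X^2\ge c(q')^{-d}\|g\|_{L_2}^2\ge cq^{-3d}\|g\|_\phi^2 .$$

The eigenvalues of $A$ are the squared singular values of the restriction map $\mathcal N_\phi\to\mathbb R^N$. So, for small $q$, at least $m$ of them exceed $\lambda_1=q^{-2d}$. Let $V$ be the orthogonal projection onto the span of $m$ corresponding eigenvectors. With probability tending to one, for all $\lambda\le\lambda_1$,

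$$\|f_\lambda\|_X\ge\tfrac12\|V\mathbf F\|_2\ge\tfrac12\big(\|V\boldsymbol\varepsilon\|_2-\|f\|_X\big)\ge cq^{-d}.$$

In view of (7.2), both $\lambda_{\rm M}$ and $\lambda_X$ exceed $\lambda_1$ with probability tending to one. Finally, Lemma 3.1(iii) gives

$$\mathbb E\sup_{\lambda\ge\lambda_1}\|f_\lambda\|_{L_2}\le c\lambda_1^{-1/2}\|f\|_X+\int_{\lambda_1}^\infty\Big\|\frac{d}{d\lambda}T_\lambda\Big\|_F\,d\lambda\le cq^{d/2}\to0 .\qquad∎$$

In summary, for Sobolev kernels and point sets of small mesh norm, one rule keeps the worst-case bound (1.2) for every noise vector and, for most sign patterns, comes within the remainder in (1.3) of the best parameter in $\Lambda$. The analysis has three limitations. The threshold $\theta_0$ is independent of the points and the data, but we have not evaluated it or tested the rule numerically. The remainder involves the global mesh norm, so it is governed by the largest hole in the data. For parameters outside $\Lambda$ we have only the mean square comparison of Corollary 4.2(ii), which requires equal variances.
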